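# Constant Expected Query Time for Learned Indexes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned index predicts the position of a query in a sorted array and repairs the prediction by a local search. Croquevielle, Yang, Liang, Hadian and Heinis proved that linear space suffices for constant expected query time when the keys and the query share a square-integrable density of bounded support. Their theorem allows arbitrary dependence among the keys. Its proof compares the random partition used by the index with a second, fixed partition.

In this work, we prove the same theorem, for the same index, with a telescoping sum and one use each of the Jensen and Cauchy–Schwarz inequalities. The argument never uses the distribution of the keys, so the bound holds for every array in the support. It also extends to unbounded keys of finite variance, where a modified index lowers the space bound from $O(n\sqrt{n\log n})$ to $O(n)$.

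## 1 Introduction

Point and range queries on an ordered attribute reduce to locating a value among $n$ sorted keys. Binary search does this in $O(\log n)$ steps. A learned index [13] first predicts the position with a small model and then searches outward from the prediction. With exponential search [2], this correction takes time logarithmic in the prediction error.

For independent keys with a bounded density of bounded support, Zeighami and Shahabi [14] obtained constant expected time with slightly superlinear space. Croquevielle et al. [4] achieved linear space with their *Equal-Split Piecewise Constant* (ESPC) index. They require only a square-integrable density, allow dependent keys, and build the index without knowing the support. We know of no other proof of a theorem of this generality.

The proof in [4] bounds the mean prediction error and takes a logarithm at the end. Its main difficulty is that the subintervals of the index depend on the very keys being counted. To handle this, it introduces a fixed partition, counts keys in the intersections of the two partitions, and controls the cross terms between neighbouring subintervals.

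We avoid this difficulty by fixing the array. Whatever the keys are, the *area* under the error curve is small, because the rank function is monotone and rises by only $n$ in total. By Cauchy–Schwarz, this area controls the expected *square root* of the error, which is enough to control its logarithm. Sections 4.1–4.3 give the complete proof. Everything after them is an extension or a comparison.

The area estimate is classical. It is the counting argument behind the guide tables of Chen and Asau [3] (see also [8, Chapter III]), where the query is uniformly distributed. Our contribution is the observation that this estimate, together with the logarithmic cost of correction, already gives the whole theorem of [4].

## 2 Preliminaries

### 2.1 Data

The keys are real numbers $X_1,\dots,X_n$, stored as a sorted array $A=[X_{(1)},\dots,X_{(n)}]$. Repeated values are allowed. When the keys are random, they may depend on each other in any way.

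The query $q$ is independent of the array. This is also the model of [4], whose proof integrates against the query density after conditioning on the keys.

### 2.2 Learning Problem

The task is to compute
$$\mathbf{rank}(q)=\#\{i: X_i\le q\}.$$
An index supplies a prediction $\hat{\mathbf r}(q)$, whose error is
$$\varepsilon(q)=|\mathbf{rank}(q)-\hat{\mathbf r}(q)|.$$

### 2.3 Model of Computation

As in [4], a number occupies one register, and arithmetic, rounding, comparisons and array accesses have unit cost. Neither construction time nor the space of $A$ is charged. We write $\overline S_n$ for the worst-case size of the index, and $\overline T_n$ for its query time averaged over the keys and the query. Logarithms are in base 2, and all constants in $O(\cdot)$ are absolute.

## 3 Main Results and ESPC Index

### 3.1 Complexity Bounds

For a density $f$, let $\rho_f=\int_{\mathbb R}f^2$. The following are Theorems 1 and 2 of [4].

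**Theorem 1.** *Let the query and each key have density $f$, where $f$ vanishes outside $[a,b]$ and $\rho_f<\infty$. Put $\rho=\log((b-a)\rho_f)$. Then an index can be built from $A$ alone with $\overline S_n=O(n)$ and $\overline T_n=O(1+\rho)$.*

**Theorem 2.** *Under the same hypotheses, for $n\ge2$, an index can be built from $A$ alone with $\overline S_n=O(n/\log n)$ and $\overline T_n=O(1+\rho+\log\log n)$.*

The additive $1$ is implicit in [4]. We display it because $\rho=0$ for the uniform density.

### 3.2 Equal-Split Piecewise Constant Index

We use the index of [4, Section 3.2], with half-open subintervals to settle ties. Given a positive integer $K$, let
$$\delta=\frac{X_{(n)}-X_{(1)}}{K},\qquad t_k=X_{(1)}+k\delta,\qquad I_k=[t_{k-1},t_k).$$
The prediction is
$$
\hat{\mathbf r}(x)=
\begin{cases}
0 & \text{if } x<X_{(1)},\\
\tfrac12\big(\mathbf{rank}(t_{k-1})+\mathbf{rank}(t_k)\big) & \text{if } x\in I_k,\ 1\le k\le K,\\
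n & \text{if } x\ge X_{(n)}.
\end{cases}
$$
The first and last cases are exact, and they cover every $x$ when $\delta=0$.

The index stores $\delta$ and the $K$ values of the middle case, so it uses $O(K)$ space. In that case $k=1+\lfloor(x-X_{(1)})/\delta\rfloor$, so a prediction takes constant time. A query is answered by exponential search from $\lceil\hat{\mathbf r}(q)\rceil$.

## 4 Complexity Proofs and Analysis

### 4.1 Preliminary Results

We first recall the standard cost of exponential search [2].

**Proposition 3.** *Given a prediction $\hat{\mathbf r}(q)$, exponential search finds $\mathbf{rank}(q)$ in time $O(1+\log(1+\varepsilon(q)))$.*

*Proof.* For $1\le j\le n$, we have $\mathbf{rank}(q)\ge j$ exactly when $A[j]\le q$. So the rank can be compared with any integer in constant time. Double the radius of a window around $\lceil\hat{\mathbf r}(q)\rceil$ until it contains the rank, and then bisect. The final window has length $O(1+\varepsilon(q))$, and both phases take time logarithmic in that length. ∎

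The only property of the prediction that we need is the following.

**Lemma 4.** *For every sorted array, the ESPC index satisfies $\int_{\mathbb R}\varepsilon(x)\,dx\le n\delta$.*

*Proof.* On $I_k$, both $\mathbf{rank}$ and $\hat{\mathbf r}$ lie between $\mathbf{rank}(t_{k-1})$ and $\mathbf{rank}(t_k)$. Outside the subintervals the error is zero. Hence
$$\int_{\mathbb R}\varepsilon\ \le\ \sum_{k=1}^K\delta\,\big(\mathbf{rank}(t_k)-\mathbf{rank}(t_{k-1})\big)\ \le\ n\delta.\qquad∎$$

### 4.2 Main Probabilistic Bound

We write $\mathbb E_q$ for expectation over the query with the array fixed.

**Theorem 5.** *Let $A$ be any sorted array of $n$ keys in $[a,b]$, and let $q$ have a square-integrable density $f$ vanishing outside $[a,b]$. Then the ESPC index with $K$ subintervals satisfies*
$$\mathbb E_q\log(1+\varepsilon(q))\ \le\ \log\big((b-a)\rho_f\big)+\log\Big(1+\frac nK\Big).$$

*Proof.* By Jensen's inequality, applied to $\sqrt{1+\varepsilon(q)}$, and then by Cauchy–Schwarz,
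$$
\mathbb E_q\log(1+\varepsilon(q))
\ \le\ 2\log\int_a^b f\sqrt{1+\varepsilon}
\ \le\ \log\Big(\rho_f\int_a^b(1+\varepsilon)\Big).
$$
Since $\delta\le(b-a)/K$, Lemma 4 bounds the last integral by $(b-a)(1+n/K)$. ∎

### 4.3 Proof of Asymptotic Complexity

*Proof of Theorems 1 and 2.* Almost surely all keys lie in $[a,b]$. For each such array, Proposition 3 and Theorem 5 give expected query time $O(1+\rho+\log(1+n/K))$ with space $O(K)$. The query is independent of the array, so the same bound holds for $\overline T_n$. Take $K=n$ for Theorem 1 and $K=\lceil n/\log n\rceil$ for Theorem 2. ∎

### 4.4 Extensions

#### 4.4.1 Distribution of query parameter

The same argument applies to any predictor and to any square-integrable query density on the line.

**Proposition 6.** *Let $q$ have density $g$ with $\rho_g<\infty$. If a predictor satisfies $\mathbb E\int_{\mathbb R}\varepsilon\le V$, where the expectation is over the keys, then*
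$$\mathbb E\log(1+\varepsilon(q))\le 1+\log(1+\rho_gV).$$

*Proof.* For each array, Cauchy–Schwarz gives $\mathbb E_q\sqrt{\varepsilon(q)}\le(\rho_g\int\varepsilon)^{1/2}$. Averaging over arrays and using concavity of the square root, we get $\mathbb E\sqrt{\varepsilon(q)}\le\sqrt{\rho_gV}$. Since $1+u\le(1+\sqrt u)^2\le2(1+u)$ for $u\ge0$, Jensen's inequality yields
$$\mathbb E\log(1+\varepsilon(q))\le2\log\big(1+\sqrt{\rho_gV}\big)\le1+\log(1+\rho_gV).\qquad∎$$

For the ESPC index with $K=n$ and keys in $[a,b]$, Lemma 4 allows $V=b-a$. The expected time is therefore $O(1+\log(1+(b-a)\rho_g))$. The corresponding result in [4, Proposition 7] also requires the keys to have a square-integrable density.

#### 4.4.2 Unbounded support

By Proposition 6, it suffices to design a predictor whose error has small area. For unbounded keys, we let the subintervals widen away from the sample mean.

**Theorem 7.** *Let the keys have a common mean $\mu$ and variance $\sigma^2<\infty$, and let $q$ have density $g$ with $\rho_g<\infty$. Then an index can be built from $A$ alone with $\overline S_n=O(n)$ and $\overline T_n=O(1+\log(1+\sigma\rho_g))$.*

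The proof is in Appendix A. For $g=f$, constant expected time is obtained in [4, Theorems 8 and 9] with $O(n\sqrt{n\log n})$ space under finite variance, and with $O(n\log n)$ space under subexponential tails. Theorem 7 gives linear space in both cases.

## 5 Analysis and Benchmarking

### 5.1 Bounds for Expected Query Time

**Information-theoretical considerations.** The parameter $\rho$ is the Rényi divergence of order 2 of $f$ from the uniform density on $[a,b]$. It can be replaced by the Kullback–Leibler divergence
$$D=\int_a^b f\log\big((b-a)f\big),$$
which is at most $\rho$ by Jensen's inequality. Indeed, suppose only that $D<\infty$. The standard change-of-measure argument (the Gibbs, or Donsker–Varadhan, inequality) and Lemma 4 give
$$
\mathbb E_q\log(1+\varepsilon(q))-D
=\mathbb E_q\log\frac{1+\varepsilon(q)}{(b-a)f(q)}
\le\log\frac{\int_a^b(1+\varepsilon)}{b-a}
\le\log\Big(1+\frac nK\Big).
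$$
So Theorems 1 and 2 hold with $D$ in place of $\rho$. This covers, for example, $f(x)=1/(2\sqrt x)$ on $(0,1]$, where $\rho_f=\infty$ and $D=\log(e/2)$.

**Mean prediction error.** Theorem 5 cannot be proved by first bounding the mean error. Take $K=n\ge3$ and $f(x)=\frac23x^{-1/3}$ on $(0,1]$, so that $\rho_f=4/3$. Let $A$ consist of $0$, $1$, and $n-2$ copies of $1/(2n)$. Then $\varepsilon=(n-2)/2$ throughout $I_1$, which has probability $n^{-2/3}$. Thus $\mathbb E_q\varepsilon(q)\to\infty$, while Theorem 5 gives $\mathbb E_q\log(1+\varepsilon(q))\le\log(8/3)$.

For random keys the mean error is of separate interest, since it is what the experiments in [4] measure. It too can be bounded without a second partition. The next statement is Propositions 6 and 7 of [4], with the constant $3/2$ improved to $1$.

**Proposition 8.** *Let each key have density $f$ vanishing outside $[a,b]$, and let $q$ have density $g$, with $\rho_f,\rho_g<\infty$. Then the ESPC index satisfies*
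$$\mathbb E\,\varepsilon(q)\le(b-a)\sqrt{\rho_f\rho_g}\,\frac nK.$$

*Proof.* Put $h=(b-a)/K$, so that $\delta\le h$ almost surely. If $q\in I_k$, then $\varepsilon(q)$ is at most half the number of keys in $(t_{k-1},t_k]$, and all these keys are within $h$ of $q$. Therefore
$$
\mathbb E\,\varepsilon(q)\le\frac12\sum_{i=1}^n\mathbb P(|q-X_i|\le h)
=\frac n2\int_{-h}^{h}\!\int_{\mathbb R}f(x)g(x+u)\,dx\,du
\le nh\sqrt{\rho_f\rho_g},
$$
by Cauchy–Schwarz on the inner integral. ∎

### 5.2 Comparison with Existing Methods

**The original proof.** Table 1 compares the two proofs of Theorem 1. Both use the cost of exponential search and bound the error on a subinterval by the rise of the rank across it.

| | Proof in [4] | This proof |
|---|---|---|
| Partitions | The index's, an auxiliary one, and their intersections | The index's |
| Counting | Overlap fact, exchange of a double sum, expected occupancies | One telescoping sum |
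| Cauchy–Schwarz | On two shifted sums, then on each subinterval | Once |
| Jensen | Once | Once |
| Density of the keys | Used | Not used |
| Conclusion holds | On average over arrays | For every array in $[a,b]$ |

*Table 1. Ingredients of the two proofs.*

**Non-learned methods.** Equal-width buckets long predate learned indexes. For independent keys, the roles of $\int f^2$ and $\int f\log f$ in bucket algorithms go back to Devroye and Klincsek [10] and Devroye [7]. Andersson and Mattsson [1] obtain constant expected search time for random keys with a bounded density. Demaine, Jones and Pătraşcu [6] treat fixed arrays, with a bound that depends on the ratio of the largest gap to the smallest. Guide tables [3, 8] handle every array, but their classical analysis assumes a uniform query. Theorem 5 shows that a nonuniform query adds only $O(\rho)$ to the time bound.

**Later work on learned indexes.** Croquevielle, Sokolovskii and Heinis [5] prove lower bounds of order $\log(n/K)$ for piecewise constant predictors with exponential search. One of their settings has a worst-case array and a random query whose density is bounded above and below. Theorem 5 gives an upper bound of the same order in that setting. Other recent analyses concern different structures or input models: Chen and Zhang [11] study piecewise linear hierarchies, and Hermann et al. [12] give a smoothed analysis of a dynamic two-level index.

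## 6 Conclusions

Constant expected query time with linear space follows from two facts: the error of an equal-split predictor has small area, and correcting an error costs only its logarithm. For keys in a bounded interval, all the randomness needed comes from the query. The argument does require the query to be independent of the array, so it does not cover workloads that select queries among the stored keys.

## Appendix A. Proof of Theorem 7

We map the line monotonically into a bounded interval and split that interval equally. Such transformations are a standard device for bucket algorithms [7].

**Construction.** Let
$$m=\frac1n\sum_iX_i,\qquad s=\Big(\frac1n\sum_i(X_i-m)^2\Big)^{1/2}.$$
If $s=0$, all keys coincide and one comparison predicts the rank exactly. Otherwise define
$$\varphi(y)=\frac{y}{1+|y|},\qquad c(x)=\Big\lfloor4n\,\varphi\Big(\frac{x-m}{s}\Big)\Big\rfloor,\qquad \hat{\mathbf r}(x)=\#\{i:c(X_i)<c(x)\}.$$
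The function $c$ takes values in $\{-4n,\dots,4n-1\}$. A table of $8n$ entries, together with $m$ and $s$, therefore gives $\hat{\mathbf r}$ in constant time.

**Area of the error.** Since $c$ is nondecreasing, $\varepsilon(x)\le\#\{i:c(X_i)=c(x)\}$. Hence $\int\varepsilon\le\sum_i|C_i|$, where $|C_i|$ is the length of $C_i=\{x:c(x)=c(X_i)\}$.

Put $y_i=(X_i-m)/s$ and $w_i=1+|y_i|$. From $\sum_iy_i^2=n$ we get
$$w_i\le1+\sqrt n\le2n,\qquad \sum_iw_i^2\le2\sum_i(1+y_i^2)=4n.$$
For all real $y,z$,
$$|y-z|\le(1+|y|)(1+|z|)\,|\varphi(y)-\varphi(z)|.$$
This is an equality when the signs agree. When they differ, the right side is $|y|+|z|+2|yz|$.

Now let $x\in C_i$, $y=(x-m)/s$ and $d=|y-y_i|$. Then $|\varphi(y)-\varphi(y_i)|\le1/(4n)$ and $1+|y|\le w_i+d$, so
$$d\le\frac{w_i(w_i+d)}{4n}\le\frac{w_i^2}{4n}+\frac d2.$$
Thus $d\le w_i^2/(2n)$, and so $|C_i|\le sw_i^2/n$. Summing over $i$ gives $\int\varepsilon\le4s$.

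**Query time.** The sample mean minimizes the sum of squared deviations, so $s^2\le\frac1n\sum_i(X_i-\mu)^2$. It follows that $\mathbb Es\le(\mathbb Es^2)^{1/2}\le\sigma$. Proposition 6 with $V=4\sigma$, followed by Proposition 3, gives $\overline T_n=O(1+\log(1+\sigma\rho_g))$. ∎
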